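# Global linear convergence of a smoothing Levenberg-Marquardt method for convex polynomial inequalities and monotone polynomial complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a path-following method with steps of Levenberg-Marquardt type for two classes of nonsmooth problems. The first consists of the consistent systems $\max_j H_{ij}(x)\le 0$ in $\mathbb R^n$ with $m$ convex polynomial pieces. It includes the corresponding equations when the maxima are nonnegative. The second consists of the solvable complementarity problems whose mapping is polynomial and monotone on $\mathbb R^n$; here $m=n$. The residual converges globally and R-linearly without nonsingularity, a constraint qualification, strict complementarity or an error bound. For fixed degree, and given a bound on the norm of a solution, accuracy $\varepsilon$ takes $\sqrt{m+n}\,\ln(1/\varepsilon)$ iterations up to logarithmic factors. An iteration solves one explicit linear system, of order $m+1$ for the first class and $n(n+3)/2$ for the second. The method smooths the data by a Gaussian whose covariance also determines the damping. The same construction gives a self-concordant barrier for any strictly feasible system of convex polynomial inequalities that includes a ball constraint.

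*Keywords:* nonsmooth equations, maximum functions, Levenberg-Marquardt method, nonlinear complementarity problem, convex polynomial, self-concordant barrier

*MSC 2020:* 65H10, 90C25, 90C33, 90C51

## 1. Introduction

Many nonsmooth equations come from the variational inequality of finding $x\in C$ with

$$F(x)^\top(z-x)\ge 0\quad\text{for all } z\in C,\qquad C=\{z\in\mathbb R^n: p_j(z)\le 0,\ j=1,\dots,m\}.\tag{1.1}$$

The nonlinear complementarity problem (NCP)

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^\top f(x)=0\tag{1.2}$$

is a special case. It is equivalent to the equations $\varphi(x_i,f_i(x))=0$, where $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ is the Fischer-Burmeister function. Another source of nonsmooth equations is the system of maximum functions

$$H_i(x):=\max_{j\in J_i}H_{ij}(x)=0,\qquad i=1,\dots,n.\tag{1.3}$$

Du and Gao [8] treat (1.2) and (1.3) by Levenberg-Marquardt methods with a damping matrix adapted to the residual. Their theorems concern accumulation points and give no rate. Their three examples of (1.3) reduce to nonnegative convex quadratics with singular solutions, and in the first the residual still falls by a factor of about four per step. This raises a question. Are convexity or monotonicity and a bound on the degree enough for a Newton-type method to converge globally at a geometric rate, however degenerate the solutions are?

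The known rates for Levenberg-Marquardt methods rest on an error bound [19] or on a Hölderian substitute [2]. For convex polynomial systems the Hölder exponent can be exponentially small in $n$, and the rates derived from it for projection methods are sublinear [3]. The method of [8] is itself sublinear on a quartic (Example 4.1).

Interior point methods need $O(\sqrt m\ln(1/\varepsilon))$ steps for linear and convex quadratic constraints [14]. For other nonlinear data they require a compatibility or scaled Lipschitz condition [14], [16], which convexity and bounded degree do not supply. Some subclasses can be handled by special means. Sos-convex polynomials have semidefinite representations [9], but not every convex polynomial is sos-convex [1]. The methods of [6], [13] for quartics depend on the structure or conditioning of the quartic form. The universal and entropic barriers [14], [5] cover all convex bodies, but evaluating them requires integration over a convex body.

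For general convex polynomials and monotone polynomial mappings one therefore turns to cutting plane methods, which take order $n\ln(1/\varepsilon)$ steps [18], [12]. The recent polynomial-time algorithm for minimizing a convex polynomial over a polyhedron [17] also uses the ellipsoid method.

We show that the square-root iteration bound of linear programming extends, up to logarithmic factors, to all such problems of fixed degree, with steps given by explicit formulas. To our knowledge this is the first result of this kind.

We replace each polynomial by its mean under a Gaussian $N(x,\Sigma)$ and keep $\Sigma^{-1}$ comparable to the mean curvature of the problem. This relation, and the convexity of Gaussian means in $(x,\Sigma^{1/2})$, come from variational Gaussian approximation [15], [7]. They were used to design optimization methods in [11]. The short-step scheme follows [14]. Our contribution is the set of estimates in Section 2 and their consequence: for polynomials, this smoothing produces the stability that self-concordance would otherwise have to provide.

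Section 2 studies Gaussian means of monotone polynomial mappings. Section 3 gives the method for (1.1), its global convergence and the barrier. Section 4 applies the results to (1.3) and (1.2).

## 2. Preliminaries

Fix an integer $d\ge2$ and put

$$K=d^2(1+\ln n),\qquad r=\frac1{100d}.$$

A mapping $P\colon\mathbb R^n\to\mathbb R^n$ is *monotone* if $(P(x)-P(y))^\top(x-y)\ge0$ for all $x,y\in\mathbb R^n$. For a polynomial mapping this means that the symmetric part of $P'$ is positive semidefinite everywhere. We write $Z$ for a standard Gaussian vector in $\mathbb R^n$, and $\|q\|_a=(\mathbb E|q(Z)|^a)^{1/a}$.

**Proposition 2.1** (see [10], [4]). *Let $q$ be a polynomial of degree at most $k$.*

(I) *(Hypercontractivity.) $\|q\|_a\le(a-1)^{k/2}\|q\|_2$ for $a\ge2$.*

(II) *(Integration by parts.) $\mathbb E[Z_iq(Z)]=\mathbb E[\partial_iq(Z)]$.*

(III) *(Markov's inequality.) If $q$ is univariate and $|q|\le b$ on an interval of length $\ell$, then $|q'|\le2k^2b/\ell$ there.*

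A *state* is a pair $w=(x,\Sigma)$ with $x\in\mathbb R^n$ and $\Sigma$ positive definite. For a scalar, vector or matrix polynomial $q$, let $\bar q(w)$ be its mean under $N(x,\Sigma)$. This is a polynomial in $(x,\Sigma)$ of degree at most $\deg q$.

Let $\mathcal W$ be the Euclidean space of pairs $u=(h,B)$, with $h\in\mathbb R^n$ and $B$ symmetric, normed by $|u|^2=\|h\|^2+\|B\|_F^2$. A factorization $\Sigma=SS^\top$ gives *local coordinates* at $w$:

$$w\oplus u=\bigl(x+Sh,\ S(I+2B)S^\top\bigr).$$

A vector $v=(h,B)$ represents the direction $\dot w=(\dot x,\dot\Sigma)=(Sh,2SBS^\top)$. Its length $|\dot w|_w:=|v|$ does not depend on the choice of $S$. For $|u|<1/2$ we have

$$\frac{|\dot w|_w}{1+2|u|}\le|\dot w|_{w\oplus u}\le\frac{|\dot w|_w}{1-2|u|}.\tag{2.1}$$

Differentiating the Gaussian density and integrating by parts, we get

$$\partial_{\dot w}\bar q(w)=\mathbb E[q(x+SZ)g(Z)]=\overline{\nabla q}^{\,\top}\dot x+\tfrac12\operatorname{tr}\bigl(\overline{\nabla^2q}\,\dot\Sigma\bigr),\tag{2.2}$$

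where $g(Z)=h^\top Z+Z^\top BZ-\operatorname{tr}B$. Note that $\|g\|_2\le\sqrt2\,|v|$.

For a polynomial mapping $P$, let $D_P$ be the symmetric part of $\overline{P'}$. Define the *lifted mapping* by

$$\widehat P(u)=\bigl(S^\top\bar P(w\oplus u),\ S^\top D_P(w\oplus u)S\bigr)\in\mathcal W .$$

It represents the linear form $\dot w\mapsto\bar P^\top\dot x+\frac12\operatorname{tr}(D_P\dot\Sigma)$, which is independent of coordinates. Since changes of local coordinates are affine, $\langle\widehat P'(u)v,v\rangle$ may be computed in the coordinates of any state. By (2.2), $\widehat{\nabla q}$ is the gradient of $u\mapsto\bar q(w\oplus u)$.

In the proofs of this section we take $x=0$ and $S=I$. This amounts to replacing $P$ by $S^\top P(x+S\,\cdot)$, which preserves monotonicity and degree.

**Proposition 2.2.** *If $q\ge0$ is a polynomial of degree at most $d$ and $|u|\le r$, then $\bar q(w\oplus u)\le e^{0.1}\bar q(w)$. In particular, $D_P(w\oplus u)\preceq e^{0.1}D_P(w)$ for every monotone $P$ of degree at most $d$.*

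*Proof.* From $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$ and hypercontractivity we get $\|q\|_2\le3^d\|q\|_1$. Let $a$ be the exponent conjugate to $2d$. Then

$$\|q\|_a\le\|q\|_1^{1-1/d}\|q\|_2^{1/d}\le3\bar q(w).$$

Hölder's inequality in (2.2) gives

$$|\partial_{\dot w}\bar q(w)|\le\|q\|_a\|g\|_{2d}\le9d\,|\dot w|_w\,\bar q(w).$$

This holds at every state. Integrating along the segment from $w$ to $w\oplus u$ and using (2.1) gives the factor $e^{10d|u|}\le e^{0.1}$. For the last claim take $q=y^\top P'(\cdot)y$ with $y\in\mathbb R^n$. □

The next estimate is the main one. Although $BZ$ and $P'(Z)$ are correlated, the correlation costs only a factor of order $K$.

**Proposition 2.3.** *Let $P$ be monotone of degree at most $d$, and suppose $D:=S^\top D_P(w)S\preceq3I$. There is a positive semidefinite quadratic form $Q$ on $\mathcal W$ such that, for $v=(h,B)$,*

$$\langle\widehat P'(0)v,v\rangle=Q(v)-\operatorname{tr}(BDB),\qquad Q(h,0)=h^\top Dh,\qquad Q(0,B)\le6K\|B\|_F^2 .$$

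*Proof.* Put $Q(v)=\mathbb E[(h+BZ)^\top P'(Z)(h+BZ)]\ge0$. This is the derivative at $\tau=0$ of

$$\mathbb E\bigl[P(\tau h+(I+\tau B)Z)^\top(h+BZ)\bigr]=\bar P^\top h+\operatorname{tr}(D_PB)+\tau\operatorname{tr}(BD_PB).$$

The equality is integration by parts, with the means taken at the state $(\tau h,(I+\tau B)^2)$. This curve of states has initial direction $(h,2B)$, which proves the first identity. The second is immediate.

Let $\Pi$ be an orthogonal projection of rank $k$, and put

$$\psi(\tau)=\mathbb E\bigl[P((I-\Pi)Z+\tau\Pi Z)^\top\Pi Z\bigr].$$

This polynomial has degree at most $d$ and is nondecreasing, because $P$ is monotone. Independence of $\Pi Z$ and $(I-\Pi)Z$ gives $\psi(0)=0$. Integration by parts gives $\psi(1)=\operatorname{tr}(\Pi D)\le3k$. Markov's inequality, applied to $\psi-\psi(1)/2$ on $[0,1]$, yields

$$Q(0,\Pi)=\psi'(1)\le3d^2k .$$

Now let $B\succeq0$ have eigenvalues $b_1\ge\dots\ge b_n$, and set $b_{n+1}=0$. Then $B=\sum_k(b_k-b_{k+1})\Pi_k$ with orthogonal projections $\Pi_k$ of rank $k$. Since $\sqrt Q$ is a seminorm,

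$$\sqrt{Q(0,B)}\le\sqrt3\,d\sum_kb_k\bigl(\sqrt k-\sqrt{k-1}\bigr)\le\sqrt3\,d\sum_k\frac{b_k}{\sqrt k}\le\sqrt{3K}\,\|B\|_F .$$

Splitting a general $B$ into its positive and negative parts costs a factor $\sqrt2$. □

**Proposition 2.4.** *Let $P$ be monotone of degree at most $d$, and suppose $S^\top D_P(w)S\preceq2I$. Let $T(u)$ be the symmetric part of $\widehat P'(u)$. Then $\|T(u)\|\le13K$ for $|u|\le r$, and*

$$|\widehat P(u)-\widehat P(0)-\widehat P'(0)u|\le3900\,d^3K|u|^2\qquad\text{for }|u|\le r/2 .$$

*Proof.* We have $2e^{0.1}(1+2r)\le3$. By Proposition 2.2, Proposition 2.3 therefore applies at $w\oplus u$ whenever $|u|\le r$. Using $Q(h,B)\le2Q(h,0)+2Q(0,B)$ and (2.1), we obtain

$$|\langle T(u)v,v\rangle|\le12K|\dot w|_{w\oplus u}^2\le13K|v|^2 .$$

The entries of $T$ are polynomials of degree at most $d$. Markov's inequality on segments of length $r$ gives $\|T'(u)[v]\|\le2600\,d^3K|v|$ for $|u|\le r/2$. By the symmetry of second derivatives,

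$$\langle\widehat P''(u)[a,a],v\rangle=2\langle T'(u)[a]a,v\rangle-\langle T'(u)[v]a,a\rangle .$$

Hence $|\widehat P''(u)[a,a]|\le7800\,d^3K|a|^2$, and Taylor's formula completes the proof. □

## 3. The smoothing Levenberg-Marquardt method and its global convergence

Let $[q]$ denote the sum of the absolute values of all coefficients of a polynomial or polynomial mapping $q$. We consider (1.1) under the following assumption.

**(A)** The polynomial mapping $F$ is monotone on $\mathbb R^n$, the polynomials $p_j$ are convex on $\mathbb R^n$, and all degrees are at most $d$. Moreover, $[F]\le1$ and $p_j(0)<0$ for all $j$.

The bound on $[F]$ is a normalization. A strictly feasible point will be available by construction in Section 4. Put

$$L=100K,\qquad\beta=1+\sum_j\frac{[p_j]}{|p_j(0)|}.$$

Note that $L\ge400$.

A state is *admissible* if $s_j(w):=-\bar p_j(w)>0$ for all $j$. By Jensen's inequality, its mean $x$ is then strictly feasible. At an admissible state define

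$$a_j=\widehat{\nabla p_j}(0)/s_j(w),\qquad Vu=(\langle a_j,u\rangle)_{j=1}^m,\qquad\|u\|_w^2=\|Vu\|^2+L|u|^2 .$$

Thus $V$ is the row-scaled Jacobian of the smoothed constraints. The dual norm satisfies

$$\|V^\top y\|_w^*\le\|y\|,\qquad\|g\|_w^*\le|g|/\sqrt L .\tag{3.1}$$

For a monotone polynomial mapping $M$ of degree at most $d$, define the residual

$$G(u)=\widehat M(u)+\sum_j\frac{\widehat{\nabla p_j}(u)}{s_j(w\oplus u)}-\bigl(0,(I+2B)^{-1}\bigr),\qquad u=(h,B).\tag{3.2}$$

Put $\delta(w)=\|G(0)\|_w^*$. The linear form represented by $G(u)$ depends only on the state $w\oplus u$. Hence $\delta(w\oplus u)$ is the dual norm of this form at $w\oplus u$. Let $\Omega$ be the skew-symmetric part of $\widehat M'(0)$.

The method uses

$$M_\mu(x)=tF(x)+\lambda x,\qquad t=\max\{\mu,1\},\quad\lambda=\max\{1/\mu,1\},$$

so that $t/\lambda=\mu$. We write $\delta_\mu$ for $\delta$ when $M=M_\mu$.

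**Smoothing Levenberg-Marquardt Method**

*Step 0.* Set $\mu_0=\beta^{-2}L^{-2d-8}$, $w_0=(0,\mu_0I)$ and $k=0$.

*Step 1.* In local coordinates at $w_k=(x_k,\Sigma_k)$, with $M=M_{\mu_k}$, solve

$$(V^\top V+LI+\Omega)\,u_k=-G(0).\tag{3.3}$$

*Step 2.* Set $w_{k+1}=w_k\oplus u_k$.

*Step 3.* With $\lambda_k=\max\{1/\mu_k,1\}$, set

$$\nu_k=m+n+\lambda_k\|x_{k+1}\|^2,\qquad\mu_{k+1}=\Bigl(1+\frac1{L^7\sqrt{\nu_k}}\Bigr)\mu_k .$$

Increase $k$ by one and return to Step 1.

**Remark 3.1.** In the original variables, the damping of $x$ in (3.3) is $L\Sigma_k^{-1}$. For fixed $d$, the Gaussian mean of a monomial takes a bounded number of arithmetic operations, by repeated integration by parts. No sampling or quadrature is needed.

If $F$ is a gradient, then $\Omega=0$ and

$$u_k=-L^{-1}\bigl(G(0)-V^\top(LI+VV^\top)^{-1}VG(0)\bigr).$$

Only a system of order $m$ is then solved. For fixed $d$, the iteration costs $O(\sigma+(m+1)n^3+m^2n^2+m^3)$ operations, where $\sigma$ is the number of monomials in the data. For general $F$, the system (3.3) has order $n(n+3)/2$.

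At an admissible state put

$$P=M+\sum_j\frac{\nabla p_j}{s_j(w)},\qquad D=S^\top D_P(w)S .\tag{3.4}$$

We call $w$ *balanced* if $\frac12I\preceq D\preceq\frac32I$.

**Lemma 3.1.** *An admissible state with $\delta(w)\le L^{-4}$ is balanced.*

*Proof.* Write $G(0)=(V^\top V+LI)v$, so that $\|v\|_w=\delta:=\delta(w)$. The matrix component of this equation is

$$D-I=\sum_j\langle a_j,v\rangle D_j+E .$$

Here $D_j\succeq0$ is the matrix component of $a_j$, and $\|E\|_F\le L|v|\le\sqrt L\,\delta$. We also have $\sum_jD_j\preceq D$ and $|\langle a_j,v\rangle|\le\delta$. Hence $\pm(D-I)\preceq\frac15(D+I)$, which gives the claim. □

**Lemma 3.2.** *Let $w$ be balanced.*

(i) *$G'(0)=V^\top V+N+\Omega$, where $N$ is symmetric and $L^{-1}I\preceq N\preceq LI$. If $v=(h,0)$, then $\langle Nv,v\rangle\ge\frac12|v|^2$.*

(ii) *If $\eta:=\|u\|_w\le1/L$, then $w\oplus u$ is admissible and $s_j(w)/s_j(w\oplus u)\le1+4\eta$. Every direction $v$ satisfies $\|v\|_{w\oplus u}\ge(1-8\eta)\|v\|_w$, and*

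$$\|G(u)-G(0)-G'(0)u\|_w^*\le L\eta^2 .$$

*Proof.* (i) Differentiate (3.2) and apply Proposition 2.3 to the mapping $P$ in (3.4). For $v=(h,B)$,

$$\langle Nv,v\rangle=Q(v)-\operatorname{tr}(BDB)+2\|B\|_F^2\ge Q(v)+\tfrac12\|B\|_F^2 .$$

Also $\frac12\|h\|^2\le Q(h,0)\le2Q(v)+12K\|B\|_F^2$. Together these give $|v|^2\le50K\langle Nv,v\rangle$. The upper bound follows from $Q(v)\le12K|v|^2$. If $B=0$, then $\langle Nv,v\rangle=h^\top Dh$.

(ii) We have $|u|\le\eta/\sqrt L\le r/2$. Write $s_j=s_j(w)$, and define $b_j\in\mathbb R$ and $c_j\in\mathcal W$ by

$$s_j(w\oplus u)/s_j=1-\langle a_j,u\rangle-b_j,\qquad\widehat{\nabla p_j}(u)/s_j=a_j+c_j .$$

Proposition 2.4 applies to $\sum_j\theta_j\nabla p_j/s_j$ for every $\theta\in[0,1]^m$. Consequently, for $\theta\in[-1,1]^m$, the Hessian of $\sum_j\theta_j\bar p_j(w\oplus\cdot)/s_j$ has norm at most $26K$ on the ball of radius $r$. Taylor's formula, with $\theta_j=\operatorname{sgn}b_j$ for the first inequality, gives

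$$\sum_j|b_j|\le\eta^2,\qquad\Bigl|\sum_j\theta_jc_j\Bigr|\le\sqrt L\,\eta\,\|\theta\|_\infty\quad(\theta\in\mathbb R^m).\tag{3.5}$$

Thus $e=Vu+b$ satisfies $\|e\|\le2\eta\le\frac12$, and $w\oplus u$ is admissible. Put $\zeta_j=e_j/(1-e_j)$, so that $s_j/s_j(w\oplus u)=1+\zeta_j$. Then

$$\|\zeta\|\le4\eta,\qquad\|\zeta-Vu\|\le9\eta^2 .$$

In the coordinates at $w$, the scaled Jacobian $\widetilde V$ at $w\oplus u$ has rows $(1+\zeta_j)(a_j+c_j)$. By (3.5), $\sum_j|\langle c_j,v\rangle|\le\eta\|v\|_w$. Hence $\|\widetilde Vv-Vv\|\le6\eta\|v\|_w$. Together with (2.1), this proves the comparison of norms.

Finally, $G(u)-G(0)-G'(0)u$ equals

$$\bigl(\widehat P(u)-\widehat P(0)-\widehat P'(0)u\bigr)+V^\top(\zeta-Vu)+\sum_j\zeta_jc_j-\bigl(0,4B^2(I+2B)^{-1}\bigr),$$

where $B$ is the matrix component of $u$. By Proposition 2.4, (3.1) and $d^2\le K$, the first term has dual norm at most $3900\,d^3KL^{-3/2}\eta^2\le0.04L\eta^2$. By (3.1) and (3.5), the other three have dual norms at most $9\eta^2$, $4\eta^2$ and $\eta^2$. The sum is at most $L\eta^2$. □

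**Lemma 3.3.** *Under* (A), *the method is well defined and all its states are admissible. For every $k$, $\delta_{\mu_k}(w_k)\le L^{-4}$ and $\delta_{\mu_k}(w_{k+1})\le L^{-4}$.*

*Proof.* Under $N(0,\mu_0I)$, a monomial of degree at most $d$ has mean at most $d^{d/2}$ in absolute value. If the monomial is nonconstant, the bound improves to $\sqrt{\mu_0}\,d^{d/2}$. Hence $s_j(w_0)\ge|p_j(0)|/2$. The contribution of $\lambda x$ to $G(0)$ is $(0,I)$, which cancels the last term of (3.2). Therefore

$$|G(0)|=\Bigl|\widehat F(0)+\sum_ja_j\Bigr|\le2d(d+1)d^{d/2}\beta\sqrt{\mu_0}\le L^d\beta\sqrt{\mu_0}=L^{-4}.$$

Suppose now that $w=w_k$ is admissible and $\delta=\delta_{\mu_k}(w)\le L^{-4}$. The matrix in (3.3) has positive definite symmetric part, so $u_k$ exists. Pairing (3.3) with $u_k$ gives $\|u_k\|_w\le\delta$. By Lemmas 3.1 and 3.2(i),

$$\|G(0)+G'(0)u_k\|_w^*=\|(N-LI)u_k\|_w^*\le(1-L^{-2})\delta .$$

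By Lemma 3.2(ii), $w_{k+1}$ is admissible and

$$\delta_{\mu_k}(w_{k+1})\le\frac{(1-L^{-2})\delta+L\delta^2}{1-8\delta}\le L^{-4}-\tfrac12L^{-6}.\tag{3.6}$$

It remains to change the parameter. We work at $w_{k+1}$, which is balanced for $\mu_k$. The contribution of $\lambda x$ to $G(0)$ is $g=(\lambda S^\top x_{k+1},\lambda S^\top S)$. Since $\lambda S^\top S\preceq D\preceq\frac32I$, (3.1) gives $\|g\|^*\le0.1\sqrt{\nu_k}$. From

$$t\widehat F(0)=G(0)-V^\top\mathbf 1+(0,I)-g$$

we then get $\|t\widehat F(0)\|^*\le2\sqrt{\nu_k}$.

Step 3 changes $t$ and $\lambda$ by relative amounts at most $L^{-7}\nu_k^{-1/2}$, and it does not change the norm. So it increases $\delta$ by at most $4L^{-7}\le\frac12L^{-6}$. With (3.6), this completes the induction. □

**Lemma 3.4.** *Assume* (A). *If $w=(x,\Sigma)$ is admissible and $\delta_\mu(w)\le L^{-4}$, then for every $z\in C$*

$$tF(z)^\top(x-z)+\frac\lambda4\|x-z\|^2\le6(m+n)+\lambda\|z\|^2 .\tag{3.7}$$

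*Proof.* Put $v=(S^{-1}(z-x),0)$ and $\eta=L^{-5/2}$. We first choose $\theta\in[0,\frac12]$ with $\|\theta v\|_w\le\eta$ and $\langle G(\theta v),v\rangle\ge-1$.

If $\|v\|_w\le2\eta$, then $\theta=0$ will do. Otherwise take $\theta=\eta/\|v\|_w$. By Lemma 3.2,

$$\langle G(\theta v),\theta v\rangle\ge-L^{-4}\eta+\frac{\eta^2}{2L}-L\eta^3\ge0 .$$

Let $x'=x+\theta(z-x)$, $w'=(x',\Sigma)$ and $X\sim N(x',\Sigma)$. Let $P$ be the mapping (3.4) at $w'$. The choice of $\theta$ gives $\bar P(w')^\top(x'-z)\le1$. Proposition 2.2 and Lemma 3.2(ii) give

$$S^\top D_P(w')S\preceq\tfrac32e^{0.1}(1+4\eta)I\preceq2I .$$

Integrating by parts, we obtain

$$\mathbb E[P(X)^\top(X-z)]=\bar P(w')^\top(x'-z)+\operatorname{tr}(\Sigma D_P(w'))\le1+2n .$$

On the other hand, monotonicity and convexity give

$$\begin{aligned}
\mathbb E[F(X)^\top(X-z)]&\ge F(z)^\top(x'-z),\\
\mathbb E[X^\top(X-z)]&\ge\tfrac12\|x'-z\|^2-\tfrac12\|z\|^2,\\
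\mathbb E[\nabla p_j(X)^\top(X-z)]&\ge\bar p_j(w')-p_j(z)\ge-s_j(w').
\end{aligned}$$

It follows that

$$tF(z)^\top(x'-z)+\frac\lambda2\|x'-z\|^2\le m+2n+1+\frac\lambda2\|z\|^2 .$$

Substituting $x'-z=(1-\theta)(x-z)$ and dividing by $1-\theta\in[\frac12,1]$ proves (3.7). □

**Theorem 3.1.** *Assume* (A), *and let $x^\star$ be any solution of* (1.1). *Put $\nu=m+n+\|x^\star\|^2$. Then the iterates $x_k$ are strictly feasible and satisfy $\|x_k\|\le8\sqrt\nu$. For all $k$ and all $z\in C$,*

$$F(z)^\top(x_k-z)\le\beta^2L^{2d+8}\bigl(6m+6n+\|z\|^2\bigr)\exp\Bigl(-\frac{k}{9L^7\sqrt\nu}\Bigr).\tag{3.8}$$

*Every accumulation point of $\{x_k\}$ solves* (1.1).

*Proof.* Consider any $w$ and $\mu$ satisfying the hypotheses of Lemma 3.4.

If $\lambda>1$, then $t=1$. Take $z=0$ in (3.7) and use $\|F(0)\|\le1$. For $y=\sqrt\lambda\|x\|$ we get $y^2/4\le6(m+n)+y$, so $y^2\le64(m+n)$.

If $\lambda=1$, take $z=x^\star$. The first term of (3.7) is then nonnegative, so $\|x\|^2\le48(m+n)+10\|x^\star\|^2$.

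In both cases $\lambda\|x\|^2\le64\nu$. By Lemma 3.3, this gives $\|x_k\|\le8\sqrt\nu$ and $\nu_k\le65\nu$. Hence

$$\mu_k\ge\mu_0\exp\bigl(k/(9L^7\sqrt\nu)\bigr).$$

Dividing (3.7) by $t$, and using $t/\lambda=\mu$ and $\lambda\ge1$, gives (3.8).

An accumulation point $\hat x$ lies in $C$ and satisfies $F(z)^\top(z-\hat x)\ge0$ for all $z\in C$. Replace $z$ by $\hat x+\tau(z-\hat x)$, divide by $\tau$ and let $\tau\downarrow0$. This gives (1.1). □

The same estimates yield a barrier. Recall from [14] that a convex $C^3$ function $b$ on $\operatorname{int}C$ is a *$\vartheta$-self-concordant barrier* if it tends to infinity at the boundary and its derivatives along every line satisfy $|b'''|\le2(b'')^{3/2}$ and $(b')^2\le\vartheta b''$.

**Theorem 3.2.** *Let $p_1,\dots,p_m$ be convex polynomials of degree at most $d$ that are all negative at some common point. Suppose that one of them is $\|x\|^2-R^2$. Put*

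$$\Phi(x,\Sigma)=-\sum_j\ln\bigl(-\bar p_j(x,\Sigma)\bigr)-\tfrac12\ln\det\Sigma,\qquad\phi(x)=\min_\Sigma\Phi(x,\Sigma),$$

*where the minimum is over admissible states. Then $L^8\phi$ is an $L^9(m+n)$-self-concordant barrier for $C$. The minimization that defines $\phi$ is strictly convex in $\Sigma^{1/2}$.*

*Proof.* An admissible $\Sigma$ exists exactly when $x\in\operatorname{int}C$. It satisfies $\operatorname{tr}\Sigma<R^2$ and $s_j\le-p_j(x)$. Thus each term of $\Phi$ is bounded below, the minimum is attained, and $\phi$ tends to infinity at the boundary of $C$.

The functions $\mathbb E\,p_j(x+SZ)$ are convex in the symmetric matrix $S=\Sigma^{1/2}$, and $-\ln\det S$ is strictly convex. So the minimizer $\Sigma(x)$ is the only critical point in $\Sigma$.

Take $M=0$. Then $G$ is the gradient of $\Phi$ in local coordinates. At $w=(x,\Sigma(x))$ we have $D=I$, so $w$ is balanced. Lemma 3.2 gives

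$$\Phi''[u,u]\ge\|Vu\|^2+L^{-1}|u|^2\ge L^{-2}\|u\|_w^2$$

and

$$|\Phi'''[u,u,u]|\le2L\|u\|_w^3\le2L^4\,\Phi''[u,u]^{3/2}.$$

Moreover, $\Phi'[u]=\mathbf 1^\top Vu-\operatorname{tr}B$, so $\Phi'[u]^2\le(m+nL)\,\Phi''[u,u]$.

By the implicit function theorem, $\Sigma(x)$ is smooth. Along the curve $w(\tau)=(x+\tau h,\Sigma(x+\tau h))$, both $\Phi'$ and $\Phi''[\dot w,\cdot]$ vanish on directions of the form $(0,\dot\Sigma)$. The acceleration $\ddot w$ is such a direction. Hence the first three derivatives of $\phi(x+\tau h)$ are $\Phi'[\dot w]$, $\Phi''[\dot w,\dot w]$ and $\Phi'''[\dot w,\dot w,\dot w]$. Multiplication by $L^8$ gives the required inequalities. □

## 4. Applications and an example

For $0<\varepsilon<1$ put

$$k(\nu,\varepsilon)=c\,L^7\sqrt\nu\,\bigl(\ln(1/\varepsilon)+d\ln(L\nu)\bigr),$$

where $c$ is a sufficiently large absolute constant. The constants implied by $O(\cdot)$ in the next two proofs are also absolute.

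**Theorem 4.1.** *Let the $m=\sum_i|J_i|$ pieces in* (1.3) *be convex polynomials of degree at most $d$, normalized by $[H_{ij}]\le1$. Suppose that $H(x^\star)\le0$ for some $x^\star$, and put $\nu=m+n+\|x^\star\|^2$. Then the method, applied as in the proof, produces a bounded sequence with*

$$\max_iH_i(x_k)\le\varepsilon\qquad\text{for all }k\ge k(\nu,\varepsilon).$$

*If the $H_i$ are nonnegative, this is the bound $\|H(x_k)\|_\infty\le\varepsilon$ for the equations* (1.3).

*Proof.* Use the variables $(x,\tau)$, the constant mapping $F=(0,\dots,0,1)^\top$, and the $m+1$ constraints

$$H_{ij}(x)-\tau-2\le0,\qquad-\tau-2\le0 .$$

Assumption (A) holds with $\beta\le4m+5$, and $z=(x^\star,-2)$ solves (1.1). Passing to dimension $n+1$ changes $L$ by a factor of at most two. Feasibility of the iterates gives

$$\max_iH_i(x_k)\le\tau_k+2=F^\top\bigl((x_k,\tau_k)-z\bigr).$$

The claim now follows from Theorem 3.1. □

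**Theorem 4.2.** *Let $f$ be a polynomial mapping of degree at most $d$ that is monotone on $\mathbb R^n$, normalized by $[f]\le1$. Let $x^\star$ solve* (1.2), *and put $\nu=2n+\|x^\star\|^2$. Then the method, applied as in the proof, produces a bounded sequence $x_k>0$ with*

$$\Bigl(\sum_i\varphi\bigl((x_k)_i,f_i(x_k)\bigr)^2\Bigr)^{1/2}\le2\,\|\min\{x_k,f(x_k)\}\|\le\varepsilon\qquad\text{for all }k\ge k(\nu,\varepsilon).$$

*Proof.* Put $x=\mathbf 1+y$, $F(y)=2^{-d}f(\mathbf 1+y)$ and $p_j(y)=-1-y_j$. Then (A) holds with $m=n$ and $\beta=2n+1$. By Theorem 3.1, $x_k>0$ and $\|x_k\|=O(\sqrt\nu)$. There is a number $\ell\ge1$, with $\ln\ell=O(d\ln\nu)$, that bounds $\|f\|$ and $\|f'\|$ within distance one of all the iterates.

Let $\rho=\min\{x_k,f(x_k)\}$ and $z=x_k-\rho/(2\ell)$. Since $x_k\ge0$, we have

$$z\ge0,\qquad\|\rho\|\le\|f(x_k)\|\le\ell,\qquad f(x_k)^\top\rho\ge\|\rho\|^2 .$$

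Hence

$$f(z)^\top(x_k-z)\ge\frac{\|\rho\|^2}{2\ell}-\ell\,\frac{\|\rho\|^2}{4\ell^2}=\frac{\|\rho\|^2}{4\ell}.$$

Now (3.8) gives $2\|\rho\|\le\varepsilon$ for $k\ge k(\nu,\varepsilon)$. Finally, $\varphi$ is 2-Lipschitz in each argument and vanishes on the nonnegative half-axes. So $|\varphi(a,b)|\le2|\min\{a,b\}|$ whenever $a\ge0$. □

**Remark 4.1.** The method does not need a bound on $\|x^\star\|$. If a bound $R\ge1$ is known, substitute $x=Ry$ and divide the data by $R^d$. This replaces $\varepsilon$ by $\varepsilon R^{-d}$. Both theorems then give

$$O\Bigl(L^7\sqrt{m+n}\,\bigl(\ln(1/\varepsilon)+d\ln(L(m+n)R)\bigr)\Bigr),\qquad L=100d^2(1+\ln n),$$

iterations, with $m=n$ for the NCP. The factor multiplying $\ln(1/\varepsilon)$ depends only on $m$, $n$ and $d$.

For dense pieces of fixed degree $d\ge4$ and $m\le n^2$, an iteration in Theorem 4.1 costs $O(mn^d)$ operations, the same order as one evaluation of the pieces. When $m=O(n)$, the total is smaller than the cutting plane bound by a factor $\sqrt n$, up to logarithms.

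**Remark 4.2.** Theorem 4.1 does not solve (1.3) when the maxima change sign. That problem includes the partition problem $x_i^2-1=0$, $a^\top x=0$.

**Example 4.1.** Consider $H(x)=x^4$ on $\mathbb R$. With a fixed damping parameter $\lambda>0$, the exact Levenberg-Marquardt direction in Method (I) of [8] is $-4x^7/(16x^6+\lambda x^4)$, and the gradient direction is $-4x^7$. Both are $O(|x|^3)$, and the step sizes are at most one. Thus nonzero iterates that tend to zero satisfy $x_{k+1}/x_k\to1$. In contrast, Theorem 4.1 gives a geometric rate.

The ordinary logarithmic barrier does not provide the needed estimates either. The second and third derivatives of $-\ln(1-x^4)$ behave like $12x^2$ and $24x$ near zero, so no positive multiple of it is self-concordant. The Gaussian mean of $x^4$ is $x^4+6\Sigma x^2+3\Sigma^2$, and its quadratic term supplies the missing curvature.

## Conclusion

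For convex polynomial inequalities and for polynomial complementarity problems that are monotone on $\mathbb R^n$, solvability alone gives global R-linear convergence of the residual for the method above. For fixed degree and a known bound on a solution, the iteration count is $\sqrt{m+n}\,\ln(1/\varepsilon)$ up to logarithmic factors.

The results count exact arithmetic operations. The powers of $L$ have not been optimized, and we make no claim about practical efficiency. We do not know whether the dependence on $m$ can be made logarithmic, or whether linear systems of order $n$ suffice when $F$ is not a gradient.
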